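\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Lh}{\widehat L_n}
\newcommand{\ws}{w^\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Rates for Stationary Points of\\ Non-Convex Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the excess risk of arbitrary stationary points of the empirical square loss in a generalized linear model. Foster, Sekhari and Sridharan (2018) proved rates of order $1/(c_\sigma\sqrt n)$ in high dimension and $1/(c_\sigma^3\lambda_{\min}n)$ in low dimension, where $c_\sigma$ is the smallest slope of the link. They left open whether $c_\sigma$ is needed. We show that 1) every point with vanishing gradient attains the local Rademacher rate of \emph{linear} least squares, up to an absolute constant and a dimension-free additive term $\widetilde O(1/(c_\sigma n))$, and 2) this additive term is necessary.

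For constrained stationary points on a Euclidean ball, which always exist, we prove matching upper and lower bounds. With the logistic link and predictions bounded by $b$, the worst-case rate is $e^{b/2}\min\{d/n,n^{-1/2}\}+e^b/n$, up to factors polynomial in $b$ and $\log n$. This lowers the dimension-free sample complexity from $e^{2b}/\varepsilon^2$ to $e^b/\varepsilon^2$.
\end{abstract}

\section{Introduction}

Gradient methods find stationary points of smooth non-convex objectives. It is therefore useful to know when \emph{every} stationary point of an empirical risk predicts well. The generalized linear model is a basic test case. Given $n$ i.i.d.\ examples with $\|x\|\le R$ and $\E[y\mid x]=\sigma(\ip{\ws,x})$, the learner seeks to minimize
\[
L(w)=\E(\sigma(\ip{w,x})-y)^2\qquad\text{over }\W=\{w\in\R^d:\|w\|_\star\le B\},
\]
using the empirical counterpart $\Lh$ of $L$.

Foster, Sekhari and Sridharan (2018), henceforth FSS, bound the excess risk $L(w)-L(\ws)$ at all $w\in\W$ by a gradient term plus a statistical term (their Theorem~3). Let $b=BR$ and let $c_\sigma$ be the minimum of $\sigma'$ on $[-b,b]$. Their statistical term scales as $1/(c_\sigma\sqrt n)$ in any dimension, and as $1/(c_\sigma^3\lambda_{\min}(\Sigma)n)$ in low dimension, where $\Sigma=\E xx^\top$. As they point out, $c_\sigma$ is about $e^{-b}$ for the logistic link, and they leave open whether it can be removed. We determine where it is needed and to what power.

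The contributions are the following.
\begin{itemize}
\item We prove a uniform convergence bound for gradients tested against \emph{preconditioned} directions (Theorem~\ref{thm:tool}). It involves neither the dimension nor the conditioning of the design.
\item In all three setups of FSS, we replace the statistical term by the critical radius of a linear regression problem plus $\widetilde O(1/(c_\sigma n))$ (Theorem~\ref{thm:main}). In the Euclidean case the critical radius is at most $\min\{d/n,\ b\max\sigma'/\sqrt n\}$.
\item We bound the risk of constrained stationary points on the Euclidean ball (Theorem~\ref{thm:kkt}). Local minimizers attain both terms of this bound (Theorem~\ref{thm:lower}). The leading term grows like $c_\sigma^{-1/2}$ for the logistic link and like $c_\sigma^{-1/3}$ for the probit link.
\end{itemize}

\paragraph{Related Work}
The closest work is FSS, which builds on Mei, Bai and Montanari (2018). Xu and Zeevi (2020) localize gradient convergence in the parametric regime, with guarantees that depend on the dimension and on a global curvature constant. Elsener and van de Geer (2018) treat stationary points of penalized estimators. Frei, Cao and Gu (2020) analyze the iterates of gradient descent. Diakonikolas et al.\ (2022) treat stationary points for sigmoidal links under regularity assumptions on the law of $x$. Recent work covers proportional asymptotics (Montanari and Saeed, 2026) and global minimizers (Zekhnini, Escande and Iutzeler, 2026). Auer, Herbster and Warmuth (1996) and Yehudai and Shamir (2020) give bad examples for a single neuron. We know of no earlier distribution-free bound for all stationary points that separates $c_\sigma$ from the complexity term, and of no matching lower bound.

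Several ideas come from the convex logistic loss. Bounding $|\sigma''|$ by a multiple of $\sigma'$ is due to Bach (2010). Faury et al.\ (2020) use this bound and secant slopes to move $1/c_\sigma$ into a lower-order term of bandit regret. Jun et al.\ (2021) bound the error of the maximum likelihood estimator in a fixed direction after a burn-in period.

\paragraph{Notation}
$C$ denotes an absolute constant, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. $\widetilde O$ also hides logarithms and powers of the parameter $K$ defined below. $P$ and $P_n$ are the population and sample averages, $\epsilon_t$ are independent random signs, $\|v\|_A^2=\ip{v,Av}$, and $\clip(t)=\min\{1,\max\{0,t\}\}$. As in FSS, $\beta\ge1$ is a constant for which some convex $\Psi\ge\frac12\|\cdot\|^2$ with $\Psi(0)=0$ satisfies
$\Psi(x+x')\le\Psi(x)+\ip{\nabla\Psi(x),x'}+\frac\beta2\|x'\|^2$ for all $x,x'$.
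One can take $\beta=1$ for $\ell_2$ and $\beta\lesssim\log(2d)$ for $\ell_\infty$. For a confidence level $\delta\in(0,1)$, put
\[
\eta=\frac{\beta\log^3(en)+\log(1/\delta)}{n}.
\]

\section{Preconditioned Gradient Convergence: Why and How}\label{sec:tools}

We work in the model of FSS, with labels $y\in\{0,1\}$.

\begin{assumption}[Generalized Linear Model]\label{ass}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The link $\sigma:[-b,b]\to[0,1]$ has a bounded second derivative.
\item $c_\sigma:=\min\sigma'>0$. We write $C_\sigma:=\max\sigma'$.
\item $\E[y\mid x]=\sigma(\ip{\ws,x})$ for some $\ws\in\W$.
\end{enumerate}
\end{assumption}

Define
\[
K=1+b\sup_{[-b,b]}|\sigma''|/\sigma'.
\]
This is finite under Assumption~\ref{ass}. It is at most $1+b$ for the logistic link and $1+b^2$ for the probit link, whereas $1/c_\sigma$ is exponentially large for both.

In this section and the appendices we normalize $B=R=1$, by passing to $x/R$, $w/B$ and $\sigma(b\,\cdot)$. This preserves $K$ and turns the smallest slope into $c:=c_\sigma b\le1/2$.

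\subsection{Large Prediction Errors: The Why}

Write $a=\ip{w,x}$, $z=\ip{\ws,x}$ and $u=a-z$, with a subscript $t$ for the $t$th example. Define the secant slope and the weight
\[
s=s(a,z)=\int_0^1\sigma'(z+\theta u)\,d\theta,\qquad m=m(a,z)=\sigma'(a)\,s(a,z).
\]
Then $L(w)-L(\ws)=P[s^2u^2]$. With $\xi_t=y_t-\sigma(z_t)$, we have
\begin{equation}\label{eq:q}
q_w:=\tfrac n2\nabla\Lh(w)=M_w(w-\ws)-g_w,\qquad
M_w=\sum_tm_tx_tx_t^\top,\quad g_w=\sum_t\xi_t\sigma'(a_t)x_t.
\end{equation}
Testing the gradient against $w-\ws$ controls $P[mu^2]$. Converting this to excess risk costs the ratio $s/\sigma'(a)$, which can be of order $1/c$. However, the ratio is bounded by a constant when $|u|\lesssim1/K$. The next result shows that, at a stationary point, the remaining examples have total weight $\widetilde O(1/n)$ in any dimension.

We use two measures of stationarity, both nonnegative and at most $2B\|\nabla\Lh(w)\|$. In the original units they are
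\begin{align*}
\Opt(w)&=\max_{w'\in\W}\bigl\{\ip{\nabla\Lh(w),w'-\ws}-c_\sigma^2\|w'-\ws\|_\Sigma^2\bigr\},\\
\Gap(w)&=\max_{w'\in\W}\ip{\nabla\Lh(w),w-w'}.
\end{align*}
Both are unchanged by the normalization. The second is the Frank--Wolfe gap, which vanishes at every local minimizer of $\Lh$ over $\W$.

\begin{proposition}\label{prop:exc}
Let either (i) $o=|a-z|$ and $\mathcal O=\Opt$, or (ii) the norm be $\ell_2$, $o=|a-z/2|-1/2$ and $\mathcal O=\Gap$. With probability at least $1-\delta$, for all $w\in\W$,
\[
P_n[m\one\{o\ge3/K\}]+P[m\one\{o\ge4/K\}]\lesssim K^2\mathcal O(w)+K^5\eta.
\]
\end{proposition}

\subsection{Chaining over the Weights: The How}

To isolate a set of examples, we test the gradient against a regularized version of $M_w^{-1}h$, where $h$ is a signed sum of those examples. This direction depends on $w$ only through the weights $m_t$, and it is stable under multiplicative changes of the weights. That stability permits chaining. Put
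\[
\|v\|_w=\|v\|_{M_w},\qquad \dist(w,w')=K\max_t|\ip{w-w',x_t}|.
\]

\begin{theorem}[Preconditioned Gradient Convergence]\label{thm:tool}
Condition on $x_1,\dots,x_n$. Fix $w_0\in\W$, $h\in\R^d$ and $\omega>0$ such that $\ip{h,v}^2\le\omega\|v\|_{w_0}^2$ for all $v$. Fix a closed convex $\Omega:\R^d\to[0,\infty]$ with bounded sublevel sets and $\Omega(0)=0$. Let
\[
v_{w,\lambda}\in\arg\max_v\ \bigl\{\ip{h,v}-\tfrac12\|v\|_w^2-\lambda\Omega(v)\bigr\}.
\]
With probability at least $1-\delta$ over the labels, for all $w\in\W$ with $\dist(w,w_0)\le1$ and all $\lambda\in[1,2Kn]$,
\[
\ip{g_w,v_{w,\lambda}}^2\lesssim K\omega\bigl(K^2\beta\log^3(en)+\log(1/\delta)\bigr).
\]
\end{theorem}

\section{Application: Generalized Linear Models}\label{sec:glm}

Linearizing the model at $\ws$ gives a linear regression problem with features $\sigma'(z)x$ and covariance $\Sigma_\star=\E[\sigma'(z)^2xx^\top]$. Its local Rademacher complexity and critical radius are
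\[
\Rad(r)=\E\sup_{w\in\W:\ \|w-\ws\|_{\Sigma_\star}^2\le r}\ \frac1n\sum_t\epsilon_t\sigma'(z_t)u_t,
\qquad \rho_n=\inf\{r>0:\Rad(r)\le r\}.
\]
Let $\lambda_{\min}$ denote the smallest nonzero eigenvalue. Let $\psi_{\min}(A)$ be the infimum of $\|v\|_A^2/\|v\|_2^2$ over the cone $\|v_{S^c}\|_1\le\|v_S\|_1$, where $S$ is the support of $\ws$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, every $w\in\W$ satisfies
\[
L(w)-L(\ws)\lesssim\rho_n+\frac{K^7}{c_\sigma b}\bigl(\Opt(w)+\eta\bigr).
\]
The two problem-dependent quantities are bounded as follows.
\begin{itemize}
\item \textbf{Norm-Based/High-Dimensional Setup.} For any norm,
\[
\rho_n\le C_\sigma b\sqrt{\beta/n},\qquad\Opt(w)\le2B\|\nabla\Lh(w)\|.
\]
\item \textbf{Low-Dimensional $\ell_2/\ell_2$ Setup.} With $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $\Sigma_\star$,
\[
\rho_n\lesssim\min_{0\le k\le d}\Bigl\{\frac kn+B\sqrt{\tfrac1n\textstyle\sum_{j>k}\lambda_j}\Bigr\}\le\frac dn,
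\qquad\Opt(w)\le\frac{\|\nabla\Lh(w)\|_2^2}{4c_\sigma^2\lambda_{\min}(\Sigma)}.
\]
\item \textbf{Sparse $\ell_\infty/\ell_1$ Setup.} If $\|\ws\|_1=B$, then
\[
\rho_n\le\frac{8C_\sigma^2R^2\|\ws\|_0\log(2d)}{\psi_{\min}(\Sigma_\star)\,n},
\qquad\Opt(w)\le\frac{\|\ws\|_0\|\nabla\Lh(w)\|_\infty^2}{c_\sigma^2\psi_{\min}(\Sigma)}.
\]
\end{itemize}
\end{theorem}

The gradient terms have the same explicit powers of $c_\sigma$ as in FSS. The gain is in the statistical terms. For example, in the Euclidean case every zero of $\nabla\Lh$ in $\W$ has excess risk at most
\[
C\min\Bigl\{\frac dn,\frac{C_\sigma b}{\sqrt n}\Bigr\}+\widetilde O\Bigl(\frac1{c_\sigma b\,n}\Bigr).
\]

\paragraph{Constrained Stationary Points}
In high dimension, $\W$ may contain no point whose gradient is much smaller than $1/\sqrt n$. Points with $\Gap(w)=0$ always exist. At such a point the constraint can shrink a prediction into a flat part of the link. In the Euclidean case this effect is measured by
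\[
\Phi(r)=\max_{|a|+|a-z|\le b}\ \min\Bigl\{b^2s(a,z)^2,\ r\,\frac{s(a,z)}{\sigma'(a)}\Bigr\},
\qquad r_n=\min\Bigl\{\frac dn,\frac1{\sqrt n}\Bigr\}.
\]
The function $\Phi$ is also unchanged by the normalization.

\begin{theorem}\label{thm:kkt}
Under Assumption~\ref{ass} with the $\ell_2$ norm, with probability at least $1-\delta$, every $w\in\W$ satisfies
\[
L(w)-L(\ws)\lesssim K^3\Phi(r_n)+\frac{K^5}{c_\sigma b}\bigl(\Gap(w)+\eta\bigr).
\]
\end{theorem}

\begin{proposition}\label{prop:links}
Let $b\ge1$. For the logistic link, $1/c_\sigma\asymp e^b$ and
$\min\{1,e^{b/2}r/b\}\lesssim\Phi(r)\le e^{b/2}r$.
For the probit link, $1/c_\sigma\asymp e^{b^2/2}$ and $\Phi(r)\le e^{b^2/6}r$. The last bound is tight within a factor $2K$ for all sufficiently small $r$.
\end{proposition}

Thus any optimizer that reaches $\Gap(w)\le c_\sigma b\,\varepsilon/K^5$ is a learning algorithm with excess risk $O(\varepsilon)$, once $n$ is large enough. One example is the Frank--Wolfe method, whose best gap in $T$ steps is $O(T^{-1/2})$ on smooth non-convex objectives (Lacoste-Julien, 2016). Table~\ref{tab} gives the sample sizes for the logistic link.

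\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
&Norm-based&Low-dimensional\\\hline
FSS, Theorem 3 (statistical term)&$e^{2b}/\varepsilon^2$&$e^{3b}/(\lambda_{\min}(\Sigma)\varepsilon)$\\\hline
Theorem~\ref{thm:kkt}&$e^b/\varepsilon^2$&$(e^b+e^{b/2}d)/\varepsilon$\\\hline
Theorem~\ref{thm:main}, at zeros of $\nabla\Lh$&$1/\varepsilon^2+e^b/\varepsilon$&$(e^b+d)/\varepsilon$\\\hline
\end{tabular}
\caption{Samples sufficient for excess risk $\varepsilon$ with the logistic link and $R=1$, omitting logarithms and powers of $b$. For full-rank $\Sigma$ one has $1/\lambda_{\min}(\Sigma)\ge d$. The smaller entry of the second row is optimal for constrained stationary points.}\label{tab}
\end{table}

Three remarks clarify the comparison.
\begin{enumerate}[label=\alph*)]
\item The gain requires accurate optimization, and this is unavoidable. For the logistic link with $d=1$, $x\equiv R$ and $\ws=0$, the point $w=B$ has gradient at most $2Rc_\sigma$ and excess risk $(\sigma(b)-1/2)^2$.
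\item The additive terms contain $\log^3n$ and powers of $K$. They can exceed the bounds of FSS if $K$ is itself of order $1/c_\sigma$, or, by a polylogarithmic factor, if $n\to\infty$ with everything else fixed in finite dimension.
\item The exponential factors are the cost of allowing an arbitrary stationary point. GLMtron (Kakade et al., 2011) follows a different vector field and attains an $n^{-1/2}$ rate without $c_\sigma$.
\end{enumerate}

\section{Lower Bounds}\label{sec:lower}

Both statistical terms of Theorem~\ref{thm:kkt} are attained by local minimizers. This holds for every link that is centered and not flat at the origin.

\begin{theorem}\label{thm:lower}
Let the norm be $\ell_2$. Let $\sigma$ satisfy Assumption~\ref{ass}(a,b), with $\sigma(0)=1/2$ and $b\sigma'(0)\ge1/4$, and let $n\ge CK^6$.
\begin{enumerate}[label=(\alph*)]
\item For every $d\ge1$ there is a well-specified distribution with $\ws=0$ such that, with probability $\gtrsim1/K$, $\Lh$ has a local minimizer $w$ in the interior of $\W$ with
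\[
L(w)-L(\ws)\gtrsim K^{-7}\min\{1,1/(c_\sigma b\,n)\}.
\]
\item For every $d\ge3$ there is a well-specified distribution such that, with probability at least $1/30$, $\Lh$ has a local minimizer $w$ over $\W$ with
\[
L(w)-L(\ws)\gtrsim K^{-6}\Phi(r_n).
\]
\end{enumerate}
\end{theorem}

The point in (a) has zero gradient, so the additive term of Theorem~\ref{thm:main} is necessary even when the labels are fair coins.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, let $d\ge3$ and $Q=\min\{1,\Phi(r_n)+1/(c_\sigma b\,n)\}$. Then
\[
K^{-8}Q\lesssim\sup\ \E\max_{w:\Gap(w)=0}\{L(w)-L(\ws)\}\lesssim K^5\log^3(en)\,Q,
\]
where the supremum is over well-specified distributions. For the logistic link, $Q$ equals $\min\{1,e^{b/2}r_n+e^b/n\}$ within a factor $O(b)$.
\end{corollary}

\section{Discussion}

The question of FSS has a two-part answer. The smallest slope cannot be removed from a guarantee for all stationary points. Its full effect, however, is confined to a dimension-free term of order $1/n$. An active Euclidean constraint causes a further loss, described by $\Phi$.

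We have not optimized the powers of $K$ or of $\log n$. We do not determine the sharp rate for constrained stationary points in non-Euclidean geometry, and we do not treat the robust regression model of FSS.

\section*{References}
{\small
\begin{itemize}[label={},leftmargin=1em,itemindent=-1em,nosep]
\item P. Auer, M. Herbster, M. Warmuth (1996). Exponentially many local minima for single neurons. \emph{NIPS 8}.
\item F. Bach (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Statist.} 4.
\item P. Bartlett, O. Bousquet, S. Mendelson (2005). Local Rademacher complexities. \emph{Ann. Statist.} 33.
\item I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis (2022). Learning a single neuron with adversarial label noise via gradient descent. arXiv:2206.08918.
\item A. Elsener, S. van de Geer (2018). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733.
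\item L. Faury, M. Abeille, C. Calauz\`enes, O. Fercoq (2020). Improved optimistic algorithms for logistic bandits. \emph{ICML}.
\item D. Foster, A. Sekhari, K. Sridharan (2018). Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.
\item S. Frei, Y. Cao, Q. Gu (2020). Agnostic learning of a single neuron with gradient descent. arXiv:2005.14426.
\item K.-S. Jun, L. Jain, B. Mason, H. Nassif (2021). Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222.
\item S. Kakade, A. Kalai, V. Kanade, O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}.
\item S. Lacoste-Julien (2016). Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345.
\item M. Ledoux, M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
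\item S. Mei, Y. Bai, A. Montanari (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.
\item A. Montanari, B. Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
\item N. Srebro, K. Sridharan, A. Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
\item Y. Xu, A. Zeevi (2020). Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186.
\item G. Yehudai, O. Shamir (2020). Learning a single neuron with gradient methods. arXiv:2001.05205.
\item I. Zekhnini, P. Escande, F. Iutzeler (2026). Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755.
\item T. Zhang (2002). Covering number bounds of certain regularized linear function classes. \emph{JMLR} 2.
\end{itemize}}

\appendix
\section{Preliminaries}

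Throughout, $B=R=1$ and $c=\min\sigma'\le1/2$. Since $n\eta\ge1$, intersecting a bounded number of events changes only absolute constants.

We use two standard facts. First, $\E\|\sum_t\epsilon_tx_t\|\le(\beta\sum_t\|x_t\|^2)^{1/2}$ for any vectors $x_t$ (FSS, Appendix~A). Second, composing each coordinate with an $A$-Lipschitz function multiplies a Rademacher average by at most $A$. For averages with absolute values the factor is $2A$, provided the functions vanish at zero (Ledoux and Talagrand, 1991).

\subsection{The Link}

\begin{lemma}\label{lem:link}
For $a,z\in[-1,1]$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\log\sigma'$ and $\log s(\cdot,z)$ are $K$-Lipschitz;
\item $\sigma'\le K$ and $\max\{\sigma'(a),\sigma'(z)\}\le2Ks$, so that $\sigma'(a)^2\le2Km$;
\item $s^2u^2\le2m/c$, \ $\sigma'(a)|u|\le2m/c$, \ and \ $\sigma'(z)^2u^2\le8K^2m/c$.
\end{enumerate}
\end{lemma}
\begin{proof}
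Part (i) follows from $|\sigma''|\le(K-1)\sigma'$. The same bound gives
\[
s\ge\sigma'(a)\int_0^1e^{-(K-1)\theta|u|}d\theta\ge\frac{\sigma'(a)}{1+(K-1)|u|},
\]
and symmetrically for $\sigma'(z)$. Use $|u|\le2$ for the second claim of (ii). For the first, choose $z$ with $|u|=1$, so that $s\le1$. Part (iii) follows from (ii), $s|u|\le1$, $|u|\le2$ and $m\ge c\max\{s,\sigma'(a)\}$.
\end{proof}

\subsection{Covering and Concentration}

The first lemma uses the mistake-bound argument of Zhang (2002).

\begin{lemma}\label{lem:net}
Every subset of $\W$ contains an $\varepsilon$-net for $\dist$ of log-cardinality at most $4K^2\beta\log(2n+1)/\varepsilon^2$.
\end{lemma}
\begin{proof}
Let $\alpha=\varepsilon/(2K)$ and fix $w$. Start from $\theta=0$. While some $t$ has $|\ip{w-\nabla\Psi(\theta),x_t}|>\alpha$, add $\pm(\alpha/\beta)x_t$ to $\theta$, using the sign of this inner product. Each step decreases $\Psi(\theta)-\ip{w,\theta}$ by at least $\alpha^2/(2\beta)$. This potential starts at $0$ and is at least $\frac12\|\theta\|^2-\|\theta\|\ge-\frac12$. Hence there are at most $\beta/\alpha^2$ steps, and at most $(2n+1)^{\beta/\alpha^2}$ possible final vectors. Two points with the same final vector are at distance at most $2K\alpha=\varepsilon$.
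\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\psi(a,z)$ be $A$-Lipschitz in $a$, with $\psi(z,z)=0$. With probability at least $1-\delta$, for all $w\in\W$, $P\psi^2\le2P_n\psi^2+CA^2\eta$.
\end{lemma}
\begin{proof}
Consider a class bounded by $A_0$ such that $\E_\epsilon\sup_f|\frac1n\sum_t\epsilon_tf(x_t)|\le\mathfrak r$ for every sample. Theorem~1 of Srebro, Sridharan and Tewari (2010), for the square loss, implies that with probability at least $1-\delta$ all its members satisfy
\[
Pf^2\le2P_nf^2+C\bigl(\mathfrak r^2\log^3(en)+A_0^2\log(1/\delta)/n\bigr).
\]
Here $A_0=2A$. Contraction in the variable $u$ gives $\mathfrak r\le4A\sqrt{\beta/n}$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose $|f_w|\le A$ and $Pf_w^2\le A\,N(w)$ for all $w$ in some index set. Suppose also that
$\E\sup_{N(w)\le r}\frac1n\sum_t\epsilon_tf_w(x_t,y_t)\le\sqrt{\rho r}$ for all $r>\rho$. With probability at least $1-\delta$, for all $w$,
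\[
(P-P_n)f_w\le e^{-9}N(w)+C\bigl(\rho+A\log(e/\delta)/n\bigr).
\]
\end{lemma}
\begin{proof}
Theorem~2.1 of Bartlett, Bousquet and Mendelson (2005) gives, for $r>\rho$ and with probability at least $1-e^{-l}$,
\[
\sup_{N(w)\le r}(P-P_n)f_w\lesssim\sqrt{\rho r}+\sqrt{Arl/n}+Al/n.
\]
Let $r_0=C_0(\rho+A\log(e/\delta)/n)$. Apply the bound with $r=2^jr_0$ and $l=j+\log(e/\delta)\le2^j\log(e/\delta)$, for all $j\ge0$. The failure probabilities sum to at most $\delta$, and each bound is $\lesssim2^jr_0/\sqrt{C_0}$. The smallest $j$ with $N(w)\le2^jr_0$ has $2^jr_0\le r_0+2N(w)$. Take $C_0$ large.
\end{proof}

\section{Proofs from Section~\ref{sec:tools}}

\begin{proof}[Proof of Theorem~\ref{thm:tool}]
\textbf{Size of the test direction.} By Lemma~\ref{lem:link}(i), the weights at $w$ and $w'$ differ by a factor of at most $e^{2\dist(w,w')}$. So $|\ip{h,v}|\le e\sqrt\omega\|v\|_w$ for all $v$ when $\dist(w,w_0)\le1$. For $v=v_{w,\lambda}$, optimality gives $h-M_wv\in\lambda\partial\Omega(v)$, hence $\ip{h-M_wv,v}\ge\lambda\Omega(v)$. It follows that
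\begin{equation}\label{eq:size}
\|v\|_w^2+\lambda\Omega(v)\le\ip{h,v}\le e^2\omega.
\end{equation}

\textbf{Stability.} Let $v'=v_{w',\lambda'}$ for another admissible pair. Put $\vartheta=\lambda/\lambda'$ and $D=\dist(w,w')+|\log\vartheta|$, and suppose $D\le1$. Monotonicity of $\partial\Omega$ gives
$\ip{h-M_wv-\vartheta(h-M_{w'}v'),v-v'}\ge0$. Equivalently,
\[
\|v-v'\|_w^2\le(1-\vartheta)\ip{h,v-v'}+\sum_t(\vartheta m_t'-m_t)\ip{v',x_t}\ip{v-v',x_t}.
\]
We have $|1-\vartheta|\lesssim D$, $|\vartheta m_t'-m_t|\lesssim Dm_t$ and $\|v'\|_w\lesssim\sqrt\omega$. Cauchy--Schwarz gives $\|v-v'\|_w\lesssim D\sqrt\omega$.

Now $\ip{g_w,v}=\ip{\gamma(w,\lambda),\xi}$, where $\gamma(w,\lambda)=(\sigma'(a_t)\ip{v,x_t})_{t\le n}$ does not depend on the labels. We have $\sigma'(a_t)^2\le2Km_t$ and $|\sigma'(a_t')-\sigma'(a_t)|\lesssim D\sigma'(a_t)$. Therefore, with $\alpha=C\sqrt{K\omega}$,
\[
\|\gamma(w,\lambda)\|_2\le\alpha/2,\qquad\|\gamma(w,\lambda)-\gamma(w',\lambda')\|_2\le\alpha D.
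\]
For $D>1$ the second inequality follows from the first.

\textbf{Chaining.} By Lemma~\ref{lem:net} and a grid for $\log\lambda$, the admissible pairs have $2^{-j}$-nets for $D$ of log-cardinality at most $4^jH$, where $H=CK^2\beta\log(en)$. Let $J=\lceil\log_2\sqrt n\rceil$, and let $\gamma_j$ be the value of $\gamma$ at a nearest point of the $j$th net. Write
\[
\gamma=\gamma_0+\sum_{j=1}^J(\gamma_j-\gamma_{j-1})+(\gamma-\gamma_J).
\]
The last term contributes at most $\alpha2^{-J}\|\xi\|_2\le\alpha$ to $|\ip{\gamma,\xi}|$. The term of level $j\ge0$ has norm at most $3\alpha2^{-j}$ and takes at most $\exp(2\cdot4^jH)$ values. The $\xi_t$ are independent, centered and bounded by $1$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, for all admissible pairs,
\[
|\ip{\gamma,\xi}|\lesssim\alpha+\alpha\sum_{j=0}^J2^{-j}\sqrt{4^jH+j+\log(e/\delta)}
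\lesssim\alpha\bigl(\sqrt H\log(en)+\sqrt{\log(1/\delta)}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exc}]
Write $o=|\ip{w-w^c,x}|-\varrho$, where $(w^c,\varrho)=(\ws,0)$ in case (i) and $(\ws/2,1/2)$ in case (ii). Condition on the $x_t$ and take a $1$-net of $\W$ from Lemma~\ref{lem:net}. For a net point $w_0$, with values $m_t^0$ and $o_t^0$, define
\[
T=\{t:o_t^0\ge2/K\},\qquad\omega=\sum_{t\in T}m_t^0,\qquad
h=\sum_{t\in T}m_t^0\sgn(\ip{w_0-w^c,x_t})\,x_t.
\]
If $\dist(w,w_0)\le1$, then $o_t\ge3/K$ implies $t\in T$. Hence $nP_n[m\one\{o\ge3/K\}]\le e^2\omega$. We now bound $\omega$, and may assume that it is positive.

By Cauchy--Schwarz, $h$ and $\omega$ satisfy the hypothesis of Theorem~\ref{thm:tool}. Apply that theorem at every net point, with $\Omega$ as specified below. A union bound gives
\[
|\ip{g_w,v_{w,\lambda}}|\le\Gamma\sqrt\omega,\qquad\Gamma^2=CK^3n\eta.
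\]
Let $\bar w$ satisfy $\|\bar w-w^c\|_\star\le\varrho$. For $t\in T$ we have
$\sgn(\ip{w_0-w^c,x_t})\ip{w-\bar w,x_t}\ge o_t^0-1/K\ge1/K$. Thus
\begin{equation}\label{eq:sep}
\ip{h,w-\bar w}\ge\omega/K.
\end{equation}

\textbf{Case (i).} Let $\tau=2e^2K$. Let $\Omega$ be $0$ on $\tau(\W-\ws)$ and $\infty$ elsewhere, and write $v=v_{w,1}=\tau(w'-\ws)$. Optimality gives $\ip{h-M_wv,\tau(w-\ws)-v}\le0$. By \eqref{eq:q}, \eqref{eq:size} and \eqref{eq:sep},
\[
\frac\omega K\le\ip{h,w-\ws}\le\ip{q_w+g_w,v}+\frac\omega{2K}-\frac{\|v\|_w^2}\tau.
\]
The definition of $\Opt$, Lemma~\ref{lem:transfer} with $\psi=a-z$, and $m\ge c^2$ give
\[
\ip{q_w,v}\le\frac{n\tau}2\bigl(\Opt(w)+c^2\|w'-\ws\|_\Sigma^2\bigr)
\le Cn\tau(\Opt(w)+\eta)+\frac{\|v\|_w^2}\tau.
\]
Hence $\omega/(2K)\le\Gamma\sqrt\omega+CKn(\Opt(w)+\eta)$, and $\omega/n\lesssim K^2\Opt(w)+K^5\eta$.

\textbf{Case (ii).} Let $\Omega=\frac12\|\cdot\|_2^2$, $\lambda=1+\|q_w\|_2\le2Kn$ and $V=M_w+\lambda I$. Then $v=v_{w,\lambda}=V^{-1}h$. Put $\bar w=V^{-1}M_w\ws$. The symmetric matrix $V^{-1}M_w$ has spectrum in $[0,1]$, so $\|\bar w-\ws/2\|_2\le1/2$. By \eqref{eq:q}, $V(w-\bar w)=g_w+q_w+\lambda w$. Since $\frac n2\Gap(w)=\ip{q_w,w}+\|q_w\|_2$ and $\|w\|_2\le1$,
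\[
\|q_w+\lambda w\|_2^2\le(\lambda-\|q_w\|_2)^2+\lambda n\Gap(w)=1+\lambda n\Gap(w).
\]
Also $\lambda\|v\|_2^2\lesssim\omega$ by \eqref{eq:size}. So \eqref{eq:sep} gives
\[
\omega/K\le\ip{v,g_w}+\ip{v,q_w+\lambda w}\lesssim\sqrt\omega\bigl(\Gamma+\sqrt{1+n\Gap(w)}\bigr),
\]
and $\omega/n\lesssim K^2\Gap(w)+K^5\eta$.

\textbf{Population bound.} The function $\psi=\sqrt m\,\clip(Ko-3)$ vanishes at $a=z$. It is $2K^2$-Lipschitz in $a$ by Lemma~\ref{lem:link}, and $m\one\{o\ge4/K\}\le\psi^2\le m\one\{o\ge3/K\}$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\section{Proofs from Section~\ref{sec:glm}}

Let $f_w=(\sigma(a)-y)\sigma'(a)u$. Then
\begin{equation}\label{eq:f}
P_nf_w=\tfrac12\ip{\nabla\Lh(w),w-\ws},\qquad\E[f_w\mid x]=mu^2,\qquad|\partial_af_w|\le\sigma'(a)(1+2K|u|).
\end{equation}
The last bound uses $\sigma'\le K$ and $|\sigma''|\le K\sigma'$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
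Put $N(w)=P[\sigma'(z)^2u^2]$ and $\tilde f_w=f_w\clip(5-K|u|)$. Where $|u|\le5/K$ we have $\sigma'(a)\le e^5\sigma'(z)$. So $|\tilde f_w|\le5$ and $P\tilde f_w^2\le e^{10}N(w)$. By \eqref{eq:f}, for each example $\tilde f_w$ is a $16e^5$-Lipschitz function of $\sigma'(z)u$.

Since $\W$ is convex, $\Rad(r)/\sqrt r$ is non-increasing, so $\Rad(r)\le\sqrt{\rho_nr}$ for $r>\rho_n$. Contraction and Lemma~\ref{lem:local} give
\begin{equation}\label{eq:loc}
P\tilde f_w\le P_n\tilde f_w+e^{-9}N(w)+C(\rho_n+\eta).
\end{equation}
Let $\Lambda=K^5(\Opt(w)+\eta)/c$. Where $|u|<4/K$ we have $\tilde f_w=f_w$ and $m\ge e^{-8}\sigma'(z)^2$. Elsewhere we use Lemma~\ref{lem:link}(iii) and Proposition~\ref{prop:exc}(i). This gives
\begin{align*}
P\tilde f_w&\ge e^{-8}P[\sigma'(z)^2u^2\one\{|u|<4/K\}]\ge e^{-8}N(w)-CK^2\Lambda,\\
P_n\tilde f_w&\le P_nf_w+P_n[\sigma'(a)|u|\one\{|u|\ge4/K\}]\le P_nf_w+C\Lambda.
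\end{align*}
Take $w'=\ws+e^{-9}(w-\ws)$ in the definition of $\Opt$. Since $c^2\Sigma\preceq\Sigma_\star$, we get $2P_nf_w\le e^9\Opt(w)+e^{-9}N(w)$. Substitute these three bounds in \eqref{eq:loc}. As $e^{-8}>\frac32e^{-9}$, we obtain $N(w)\lesssim\rho_n+K^2\Lambda$. Splitting once more at $|u|=4/K$ gives
\[
P[s^2u^2]\le e^8N(w)+C\Lambda,
\]
which proves the main inequality.

The three setups follow from standard estimates, written here in the original units.

\emph{Norm-based.} Dropping the localization, $\Rad(r)\le B\,\E\|\frac1n\sum_t\epsilon_t\sigma'(z_t)x_t\|\le C_\sigma b\sqrt{\beta/n}$. The bound on $\Opt$ is H\"older's inequality.

\emph{Low-dimensional.} Split $w-\ws$ between the top $k$ eigenvectors of $\Sigma_\star$ and their complement. Cauchy--Schwarz on each part gives
$\Rad(r)\le\sqrt{rk/n}+2B(\sum_{j>k}\lambda_j/n)^{1/2}$.
Almost surely all gradients lie in the range of $\Sigma$, so $\ip{\nabla\Lh(w),v}\le\|\nabla\Lh(w)\|_2\|v\|_\Sigma/\sqrt{\lambda_{\min}(\Sigma)}$. Maximizing over $\|v\|_\Sigma$ bounds $\Opt$.

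\emph{Sparse.} If $v=w'-\ws$ with $\|w'\|_1\le\|\ws\|_1$, then $\|v_{S^c}\|_1\le\|v_S\|_1$. Hence $\|v\|_1\le2(\|\ws\|_0/\psi_{\min}(A))^{1/2}\|v\|_A$. Use $A=\Sigma$ to bound $\Opt$. To bound $\Rad$, use $A=\Sigma_\star$ and $\E\|\frac1n\sum_t\epsilon_t\sigma'(z_t)x_t\|_\infty\le C_\sigma R\sqrt{2\log(2d)/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kkt}]
Now put $N(w)=Pf_w=P[mu^2]$. We first show that
\begin{equation}\label{eq:D}
N(w)\lesssim\Gap(w)+K^3r_n+K\eta.
\end{equation}
We have $|f_w|\le2K$, $Pf_w^2\le2KN(w)$ and $P_nf_w\le\Gap(w)/2$. By \eqref{eq:f}, $f_w$ is $5K^2$-Lipschitz in $a$. So Lemma~\ref{lem:local} applies with $\rho=5K^2/\sqrt n$. This proves \eqref{eq:D} when $r_n=1/\sqrt n$.

For $r_n=d/n$, cover $\W$ by $(3K)^d$ Euclidean balls of radius $1/K$ with centers in $\W$. On the ball centered at $w_0$, put $a^0=\ip{w_0,x}$. There $f_w$ is a $5eK$-Lipschitz function of $\sigma'(a^0)u$, which is linear in $w-\ws$. Moreover, $N(w)\le r$ implies $P[\sigma'(a^0)^2u^2]\le2e^2Kr$. Contraction and Cauchy--Schwarz bound the local Rademacher average by $CK^{3/2}\sqrt{rd/n}$. Apply Lemma~\ref{lem:local} on each ball, with $\rho=CK^3d/n$ and failure probability $\delta/(3K)^d$. This proves \eqref{eq:D}.

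Let $o=|a-z/2|-1/2$, and suppose $o<4/K$. The projection $\bar a$ of $a$ onto $[(z-1)/2,(z+1)/2]$ satisfies $|\bar a-a|\le4/K$ and
\[
|\bar a|+|\bar a-z|=\max\{|z|,|2\bar a-z|\}\le1.
\]
By Lemma~\ref{lem:link}(i), $s^2\min\{1,r_n/m\}=\min\{s^2,r_ns/\sigma'(a)\}\le e^8\Phi(r_n)$. Together with Lemma~\ref{lem:link}(iii), this shows that for all $a,z$,
\[
s^2u^2\le e^8\Phi(r_n)\Bigl(4+\frac{mu^2}{r_n}\Bigr)+\frac{2m}c\one\{o\ge4/K\}.
\]
Take expectations and use \eqref{eq:D}, Proposition~\ref{prop:exc}(ii) and $\Phi(r)/r\le K/c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:links}]
We use the original units. Suppose $|a|+|a-z|\le b$. Every $t$ between $a$ and $z$ satisfies $|a|+|a-t|\le b$, and $s$ is an average of $\sigma'(t)$ over such $t$.

For the logistic link, $\sigma'$ decreases in $|t|$ and $\log\sigma'$ is $1$-Lipschitz. Hence $\sigma'(t)/\sigma'(a)\le e^{\min\{|a|,|a-t|\}}\le e^{b/2}$. At $(a,z)=(b/2,0)$ we have $s\asymp1/b$ and $\sigma'(a)\le e^{-b/2}$, which gives the lower bound.

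For the probit link, $\sigma'(t)/\sigma'(a)=e^{(a^2-t^2)/2}$. Since $|t|\ge\max\{0,2|a|-b\}$, we have $a^2-t^2\le b^2/3$. At $(a,z)=(2b/3,b/3)$, Lemma~\ref{lem:link}(ii) gives $s/\sigma'(a)\ge e^{b^2/6}/(2K)$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\phi_r(a,z)=\min\{s^2,rs/\sigma'(a)\}$. In this proof $(a,z)$ is a fixed pair.
\begin{itemize}[nosep]
\item For (a), take $z=0$ and $\sigma'(a)=c$. Then $s\ge\sigma'(0)/(2K)\ge1/(8K)$, so $\phi_{1/n}\gtrsim K^{-2}\min\{1,1/(cn)\}$.
\item For (b), take a pair attaining $\Phi(r_n)$.
\end{itemize}
In each case the allowed values of $a$ form an interval of length at least $1$ containing $z$. Moving $a$ by at most $1/K$, we may assume $|a-z|\ge1/(2K)$. This changes $\phi_r$ by at most a factor $e^2$.

It suffices to work in a coordinate subspace containing the data, since projection onto it preserves $\Lh$ and maps $\W$ into itself.

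\textbf{A light atom.} Both constructions use an integer $k\ge1$ and a point $x^\circ$ with $\ip{\ws,x^\circ}=z$. This point has probability
\[
p=\min\Bigl\{\frac13,\ \frac{\nu k}{K^3n\,m(a,z)}\Bigr\},
\]
where $\nu\le1$ is a small absolute constant chosen last. Let $I=\{a'\in[-1,1]:|a'-a|\le1/(4K)\}$. If $\ip{w,x^\circ}\in I$, then
\begin{equation}\label{eq:bad}
L(w)-L(\ws)\gtrsim p\,s(a,z)^2/K^2\gtrsim\nu K^{-5}\phi_{k/n}(a,z).
\end{equation}
Let $n_\circ$ count the copies of $x^\circ$, and let $\Xi_\circ$ be the sum of their $\xi_t$. For all such $w$, these copies contribute to $q_w$ a vector of norm at most
$Z=4n_\circ m+2\sigma'(a)|\Xi_\circ|$.
We have $\E Z\le4npm+\sqrt{2Knpm}\le6\sqrt\nu\,k/K$. So, with probability at least $0.99$,
\begin{equation}\label{eq:Z}
Z\le600\sqrt\nu\,k/K.
\end{equation}

\textbf{Part (a).} Take $d=k=1$, $\ws=0$ and $x^\circ=1$. Put the remaining mass at $\alpha=1/(\sigma'(0)\sqrt n)\le1/K$. Let $n'$ count the copies of $\alpha$, and let $\Xi'$ be the sum of their $\xi_t$. With probability at least $0.9$, both $n'\ge n/2$ and \eqref{eq:Z} hold. Condition on a design and on labels at $x^\circ$ for which this is so. The copies of $\alpha$ contribute to $q_w$ the amount
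\[
\frac{\sigma'(\alpha w)}{\sigma'(0)}\Bigl(F(w)-\frac{\Xi'}{\sqrt n}\Bigr),
\qquad F(w)=\frac{n'(\sigma(\alpha w)-1/2)}{\sqrt n}.
\]
The prefactor is at least $1/e$. Also $|F|\le e$ and $F'\ge1/(2e)$.

Choose $[a_-,a_+]\subseteq I$ of length $1/(4K)$. The middle third of $[F(a_-),F(a_+)]$ lies in $[-e,e]$ and has length at least $1/(24eK)$. The variable $\Xi'$ is a sum of $n'\in[n/2,n]$ independent fair signs $\pm1/2$. By the Berry--Esseen theorem, whose error is $O(n^{-1/2})$, $\Xi'/\sqrt n$ falls in this middle third with probability $\gtrsim1/K$.

On that event the displayed contribution is at most $-1/(24e^2K)$ at $a_-$ and at least $1/(24e^2K)$ at $a_+$. For small $\nu$, \eqref{eq:Z} gives $q_{a_-}<0<q_{a_+}$. So $\Lh$ has a local minimizer in $(a_-,a_+)$, and \eqref{eq:bad} proves (a).

\textbf{Part (b).} Let $k=\min\{d-2,\lfloor\sqrt n/K\rfloor\}$, so that $k/n\ge r_n/(3K)$. Write $w=(w_1,w_2,v)$ with $v\in\R^k$. Set
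\[
\ws=\bigl(\sqrt{|a|},\sqrt{|z-a|},0\bigr),\qquad
x^\circ=\bigl(\sgn(a)\sqrt{|a|},\ \sgn(z-a)\sqrt{|z-a|},\ 0\bigr).
\]
Both vectors lie in the unit ball, and $\ip{\ws,x^\circ}=z$. The point $w^\circ=(\ws_1,0,0)$ satisfies $\ip{w^\circ,x^\circ}=a$.

Let $\alpha=k/(30\sigma'(0)\sqrt n)\le1/K$, and let $\mathbf e_j$ be the standard basis. Put mass $1/(3k)$ at each of $\alpha\mathbf e_3,\dots,\alpha\mathbf e_{k+2}$, with counts $n_j$ and noise sums $\Xi_j$ for $j\le k$. Put the remaining mass, at least $1/3$, at $\mathbf e_1/K$, with count $n'$ and noise sum $\Xi'$.

The vector $\Xi=(\Xi_j)$ is a sum of $n$ i.i.d.\ centered vectors of norm at most $1/2$. It satisfies $\E\|\Xi\|_2^2=n/12$ and $\E\|\Xi\|_2^4\le3(n/12)^2+n/16\le4(n/12)^2$. By the Paley--Zygmund inequality, $\|\Xi\|_2\ge\sqrt n/5$ with probability at least $1/16$. By the Chebyshev and Chernoff inequalities, with probability at least $0.99$,
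\[
\|\Xi\|_2\le10\sqrt n,\qquad|\Xi'|\le10\sqrt n,\qquad n'\ge n/4,\qquad\max_jn_j\le n/k.
\]
These events and \eqref{eq:Z} hold together with probability at least $1/30$. Assume that they do.

The $v$-block $q^v$ of $q_w$ has entries
\[
\alpha\sigma'(\alpha v_j)\bigl(n_j(\sigma(\alpha v_j)-1/2)-\Xi_j\bigr).
\]
Here $\alpha\sigma'(\alpha v_j)\asymp k/\sqrt n$, and the vector $(n_j(\sigma(\alpha v_j)-1/2))_j$ has norm at most $e\sqrt n/30\le\sqrt n/10$. Hence $\|q^v\|_2\asymp k$ throughout $\W$.

Let $\zeta=1/(8K)$, and let $w$ minimize $\Lh$ on the compact convex set
\[
U=\{w\in\W:|w_1-\ws_1|\le\zeta,\ |w_2|\le\zeta\}.
\]
On $U$ we have $\ip{w,x^\circ}\in I$. We show that neither added constraint is active at $w$.

Suppose $|w_2|=\zeta$. The direction $h=(0,-\sgn(w_2),-\frac\zeta2q^v/\|q^v\|_2)$ has $\ip{w,h}\le-\zeta/2$, so small steps along it stay in $U$. For small $\nu$, \eqref{eq:Z} gives
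$\ip{q_w,h}\le Z-\frac\zeta2\|q^v\|_2<0$. This contradicts minimality.

Suppose $|w_1-\ws_1|=\zeta$. The copies of $\mathbf e_1/K$ contribute to $\ip{q_w,w-w^\circ}$ at least
\[
\frac{\zeta\sigma'(w_1/K)}K\Bigl(\frac{n\sigma'(0)\zeta}{4eK}-10\sqrt n\Bigr)\gtrsim\frac n{K^4}.
\]
The other examples contribute at least $-\|q^v\|_2-2Z\ge-Ck\ge-C\sqrt n/K$. Since $n\ge CK^6$ with $C$ large, the total is positive. Moving toward $w^\circ\in U$ then decreases $\Lh$, again a contradiction.

So $w$ is a local minimizer over $\W$. Part (b) follows from \eqref{eq:bad} and $\phi_{k/n}\ge\phi_{r_n}/(3K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bound, integrate the tail bound of Theorem~\ref{thm:kkt} and use that the excess risk is at most $1$. For the lower bound, multiply the risk by the probability in each part of Theorem~\ref{thm:lower}, and take the larger of the two results.
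\end{proof}

\end{document}
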